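\documentclass[onecolumn,11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\pt}[1]{\textbf{\textit{(#1)}}}

\title{\LARGE\bf Spatial Decay Does Not Make Multi-Agent\\ Reinforcement Learning Scalable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples a network of $n$ agents with general utilities needs in order to find a $\kappa$-hop policy whose squared gradient norm is at most $\epsilon$. Ying, Ding, Koppel and Lavaei state that $\widetilde{\mc O}(\epsilon^{-2})$ samples suffice, up to an error exponentially small in $\kappa$, when interactions decay exponentially with distance. We show that no algorithm has this guarantee. Under their assumptions, for every decay rate and every $\eta>0$, even a centralized learner with a generative model needs $\Omega(n^{1-\eta}/\epsilon)$ samples on a tree of degree three. The dependence on $n$ is nearly tight, since $\mc O(n\epsilon^{-2})$ samples suffice with no decay at all. For interactions of strictly finite range, by contrast, $\mc O(\epsilon^{-2})$ samples suffice. Finally, a bound on the curvature of the log-policies restores a complexity independent of $n$ for arbitrary dynamics. Even then, the exponent $2$ cannot be lowered.
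\end{abstract}

\section{INTRODUCTION}
Reinforcement learning (RL) with general utilities scores a policy by a nonlinear function of its occupancy measure, and thereby covers exploration and imitation as well as cumulative rewards \cite{zhang2020}. When the decisions are spread over $n$ agents, the central question is whether the cost of learning can be kept from growing with $n$. For nearest-neighbor dynamics, Qu, Wierman and Li \cite{qu} approached this question by truncating the Q-functions to local neighborhoods.

Ying, Ding, Koppel and Lavaei \cite{ying} carry this idea to general utilities and enlarge the model in two ways. Each transition may depend on \emph{all} agents, with a strength that decays exponentially in the distance, and each policy may read all states within $\kappa$ hops. Their main theorem states that $\widetilde{\mc O}(\epsilon^{-2})$ samples bring the squared gradient norm down to $\mc O(\epsilon+n\phi_0^{2\kappa})$, where $\phi_0<1$ is the decay rate. One would hope to do better, because variance reduction achieves $\widetilde{\mc O}(\epsilon^{-3/2})$ for a single agent \cite{zhang2021,barakat}.

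However, the lower bounds we know of do not say what is possible in a network. The bounds of \cite{arjevani} concern stochastic gradient oracles and, as noted in \cite{wang}, do not establish optimality for networked RL. Their counterparts in \cite{paczolay} hide the states and actions from the learner. The bound of \cite{cesani} allows full observations, but concerns global optimality for one agent. None of them depends on $n$.

This work proves a lower bound for all algorithms in the model of \cite{ying} and identifies the hypotheses responsible for it. The contributions are as follows:
\begin{itemize}
\item Under the assumptions of \cite{ying}, with arbitrarily fast decay, every learner needs $\Omega(n^{1-\eta}/\epsilon)$ samples (Theorem~\ref{thm:lower}). This holds while both network-dependent error terms of \cite{ying} tend to zero. Hence Theorems 1 and 2 of \cite{ying} are false as stated, and no change of algorithm recovers the claimed sample complexity.
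\item Without any decay, $\mc O(n\epsilon^{-2})$ samples suffice. With finite-range interactions, $\mc O(\epsilon^{-2})$ samples suffice (Theorem~\ref{thm:range}). In its dependence on $n$, an exponentially small tail of interactions is therefore nearly as costly as arbitrary coupling.
\item If the log-policies have curvature at most $\Lambda$, then $\mc O(\Lambda^2\epsilon^{-3})$ samples suffice for every $n$, with no decay assumption and no error floor (Theorem~\ref{thm:curv}), while $\Omega(\Lambda^2\epsilon^{-2})$ are necessary. In particular, the rate $\epsilon^{-3/2}$ cannot hold uniformly in $n$. If the output policy may keep a small Gaussian parameter noise, the complexity is exactly $\Theta(\Lambda^2\epsilon^{-2})$.
\end{itemize}

It is known that reactive policies slow down the decay of Q-functions \cite{lin,wang,chakraborty}. That fact limits truncation, but it does not limit a centralized learner, who sees $n$ local transitions in every sample. Our construction makes nearly all of these observations useless. The weak tail of the interactions encrypts what the agents compute, and the $\kappa$-hop policies amplify the tail to constant strength. Both features that distinguish \cite{ying} from \cite{qu} are used.

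Several ingredients are borrowed. The encryption is modeled on hash trees \cite{merkle} and on computation with tamper-proof tokens \cite{goyal}, and we analyze it by the ``identical until bad'' argument \cite{bellare}. The last step is Assouad's method, as used for bandit optimization in \cite{shamir}. The finite-range bound fixes the randomness of the simulator, as in \cite{ng}. Theorem~\ref{thm:curv} uses the heat-flow martingale familiar from stochastic localization \cite{eldan}. Related results in zeroth-order optimization assume a bound on the trace of the Hessian \cite{yue}, whereas only its Frobenius norm is bounded here.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{TV}$ for the total variation distance. The letter $z$ always denotes a standard Gaussian vector. We use the Gaussian Poincar\'e inequality \cite[Theorem 3.20]{blm}, applied to each coordinate: $\E\|u(z)-\E u(z)\|^2\le\E\|\nabla u(z)\|_F^2$ for every continuously differentiable map $u$.

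\section{PROBLEM FORMULATION}
We use the model of \cite{ying}. The agents are the $n$ vertices of a graph with distance $d(\cdot,\cdot)$, and $\mc N_i^\kappa$ is the ball of radius $\kappa$ around agent $i$.

\paragraph{Transitions and Policies} Agent $i$ has finite state and action spaces $\mc S_i$ and $\mc A_i$. The kernel and the policy are products,
\[
\mathbb P(s'|s,a)=\prod_i\mathbb P_i(s_i'|s,a),\qquad
\pi_\theta(a|s)=\prod_i\pi^i_{\theta_i}(a_i|s_{\mc N_i^\kappa}).
\]
Each $\theta_i$ ranges over a Euclidean space. The local policies are continuously differentiable in $\theta_i$, and their supports do not depend on $\theta_i$. The local score is $\psi_i=\nabla_{\theta_i}\log\pi^i_{\theta_i}$. It is zero for a policy that ignores its parameter.

\paragraph{Objective} Given a discount factor $\gamma\in(0,1)$ and an initial distribution $\xi$, let
\[
\lambda_i^\theta(s_i,a_i)=\sum_{k\ge0}\gamma^k\Pr(s_i^k=s_i,\ a_i^k=a_i),\qquad
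F(\theta)=\frac1n\sum_i f_i(\lambda_i^\theta).
\]
We also consider the randomized policy that draws its parameter as $\theta+\sigma z$ at the start of each episode. Its occupancy measures are $\lambda_i^{\theta,\sigma}=\E\lambda_i^{\theta+\sigma z}$, and its utility is $F_\sigma(\theta)=\frac1n\sum_if_i(\lambda_i^{\theta,\sigma})$. Thus $F_0=F$.

\paragraph{Learner} The learner knows everything except the kernel. One \emph{sample} consists of choosing any global pair $(s,a)$ and observing all of $s'\sim\mathbb P(\cdot|s,a)$. The choices may be adaptive and randomized, and computation is free. Every distributed or trajectory-based method is a special case.

\medskip
The following are Assumptions 1--3 of \cite{ying}. Their remaining assumption, a Q-function oracle, is treated in Remark~\ref{rem:source}.

\begin{assumption}\label{as:decay}
Let $M_{ij}$ be the largest total variation change of $\mathbb P_i(\cdot|s,a)$ caused by changing only $(s_j,a_j)$. Then $\max_i\sum_je^{\beta d(i,j)}M_{ij}\le\rho$, where $\beta\ge0$ and $\rho<1/\gamma$. We put $\phi_0=e^{-\beta}$.
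\end{assumption}

\begin{assumption}\label{as:utility}
For all $i$ and all nonnegative vectors $\lambda,\lambda'$ of total mass $1/(1-\gamma)$, we have $\|\nabla f_i(\lambda)\|_\infty\le M_f$ and $\|\nabla f_i(\lambda)-\nabla f_i(\lambda')\|_\infty\le L_\lambda\|\lambda-\lambda'\|$.
\end{assumption}

\begin{assumption}\label{as:policy}
The local scores satisfy $\|\psi_i\|\le M_\psi$, and $\nabla F$ is $L_\theta$-Lipschitz.
\end{assumption}

Assumption~\ref{as:utility} is stated on the whole simplex because, as in \cite{ying}, it will be applied to empirical occupancy measures. The next quantity is not restricted in \cite{ying}, whose setting is the case $\Lambda=\infty$.

\begin{definition}
The policy class has \emph{curvature at most} $\Lambda<\infty$ if the local policies are twice continuously differentiable and $\|\nabla^2_{\theta_i}\log\pi^i_{\theta_i}\|_F\le\Lambda$ on their supports.
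\end{definition}

For example, tabular softmax policies have curvature at most $1$.

\section{A Hard Network with Encrypted Aggregation}\label{sec:construction}
In our network, $m$ agents each report two signs, and a hidden bit $w_i\in\{1,2\}$ determines which sign of agent $i$ counts. The network adds the counted signs and broadcasts one noisy bit about their sum. Finding a stationary policy will require learning a constant fraction of $w$.

Fix $\gamma\in(0,1)$, $\beta\ge0$, $\rho\in(0,1]$ and $\eta\in(0,1/5]$. Throughout, ``large $n$'' means larger than a constant depending only on these four numbers. The construction uses integers $K\ge2$, $D=2^\ell$, $q=2^D$ and $m\le D^K$, a positive frequency $\omega\in(2\pi/q)\Z$, and a radius $\delta\in(0,1/4]$. All are chosen later.

\subsection{Encrypted Summation}
Let $\mc T$ be the complete $D$-ary tree of depth $K$, with leaves numbered $1,\dots,D^K$. A node is \emph{inner} if it is neither a leaf nor the root. A message of a leaf is an element of $\{\pm1\}^2$. A message of an inner node is an element of $\Z_q^2$, identified with a string of $2D$ signs. An \emph{input} $x=(x_u)_u$ of a node $v$ consists of one message from each child $u$.

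An \emph{instance} consists of $w\in\{1,2\}^m$ and, for each inner node $v$, two tables: a map $G_v$ from inputs of $v$ to $\Z_q$, and a map $H_v:\Z_q\to\Z_q$. Every message has a value in $\Z_q$. For a leaf $i$, let $\val_i(x^{(1)},x^{(2)})=x^{(w_i)}$ if $i\le m$, and let $\val_i=0$ otherwise. For an inner node, let $\val_v(\nu,y)=y-H_v(\nu)$. Put $\Sigma_v(x)=\sum_u\val_u(x_u)$.

On input $x$, an inner node $v$ outputs
\begin{equation}\label{eq:gate}
\big(G_v(x),\ \Sigma_v(x)+H_v(G_v(x))\big),
\end{equation}
which is a message of value $\Sigma_v(x)$. The root $o$ outputs a random sign with mean $\frac12\sin(\omega\Sigma_o(x))$. This is well defined because $\omega q\in2\pi\Z$.

To broadcast this sign, let $\mc T'$ be a second complete $D$-ary tree of depth $K$ that shares only its root with $\mc T$. Every other node of $\mc T'$ takes the sign of its parent as input and outputs it unchanged.

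\subsection{Network Design}
Assumption~\ref{as:decay} does not allow an agent to evaluate \eqref{eq:gate} with certainty, but it allows an evaluation with small probability $p$. We define $p$ by
\[
1/p=\big\lceil 2D^2e^{\beta(2\ell+1)}/\rho\big\rceil
\]
and compensate by repetition. Every state or action space not specified below is a singleton.

\paragraph{Decision Agents} Each leaf $i$ of $\mc T$ owns an agent with $\mc S_i=\mc A_i=\{\pm1\}^2$. Its next state equals its action with probability $\rho$ and is uniform otherwise. Its policy is
\begin{equation}\label{eq:policy}
\pi^i_{\theta_i}(a)=\tfrac14\big(1+a^{(1)}\mu_1(\theta_i)+a^{(2)}\mu_2(\theta_i)\big),\qquad
\mu_1(t)=\delta\cos\frac t\delta,\quad \mu_2(t)=\delta\sin\frac t\delta,
\end{equation}
with $\theta_i\in\mathbb R$. All other policies ignore their parameters.

\paragraph{Cells} Let $v$ be any other node of $\mc T\cup\mc T'$. For each sign of its output, $v$ owns $D/p$ \emph{cells}, except that the root owns only $1/p$ cells. A cell is a complete binary tree of agents of depth $2\ell+1$. Its top agent, the \emph{writer}, has states $\{-1,0,1\}$. Among its $2D^2$ bottom agents there is one \emph{reader} for each input sign of $v$, with actions $\{-1,0,1\}$.

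At each step, each writer \emph{fires} independently with probability $p$. If it fires and none of its readers plays $0$, its next state is its assigned sign of the output of $v$ on the input played by its readers. Otherwise its next state is $0$. Different cells of the root draw their random signs independently.

A reader looks at all writers that produce its input sign, in a fixed order. It plays the first nonzero state among them, or $0$ if there is none. If its input sign comes from a leaf of $\mc T$, it plays the corresponding coordinate of that decision agent's state.

\paragraph{Listeners} Each leaf of $\mc T'$ owns a binary tree of \emph{listeners}, of minimum depth. They act like readers of the output of that leaf. A listener has the linear utility $f_j(\lambda_j)=\sum_{s_j,a_j}a_j\lambda_j(s_j,a_j)$, so its reward is its action. All other utilities are zero.

\paragraph{Graph and Initial State} Each node $v$ also owns a \emph{hub}, which is a complete binary tree of idle agents. Distinct leaves of the hub are joined to the writers of $v$, to the tops of the hubs of the children of $v$, and to its decision agent or top listener if it has one. The hub is the smallest one with enough leaves. The resulting graph is a tree of maximum degree three. Initially, all writers are in state $0$, and the states of the decision agents are independent and uniform.

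\medskip
Since $1/p$ is polynomial in $D$, there is an integer $C\ge3$, depending only on $\beta$ and $\rho$, such that each node owns at most $D^C/4$ agents other than listeners. There are at most $4D^K$ nodes. Set $K=\lceil5C/\eta\rceil$, and let $D$ be the largest power of two with $D^{K+C}\le n/2$. We bring the number of agents up to exactly $n$ by adding listeners, spread as evenly as possible. At least half of all agents are then listeners.

\begin{lemma}\label{lem:graph}
For large $n$, the following hold for every instance. \pt{I} Assumption~\ref{as:decay} holds with $(\beta,\rho)$. \pt{II} We have $n\le D^{K+C+1}$ and $D^K\ge n^{1-\eta}$. \pt{III} All policies are $\kappa$-hop policies for every $\kappa\ge\eta\log_2n$. \pt{IV} Each listener is at distance more than $\frac14\log_2n$ from every agent owned by a node of $\mc T$.
\end{lemma}

\begin{proof}
The transition of a decision agent depends only on its own action, and $M_{ii}\le\rho$. The transition of a writer depends on at most $2D^2$ readers at distance $2\ell+1$, each with $M_{ij}\le p$. No other agent has more than one state. This proves \pt{I}.

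By the maximality of $D$, we have $n<2(2D)^{K+C}\le D^{K+C+1}$ for large $n$. Since $(C+1)/K\le\eta$, part \pt{II} follows.

Hubs and cells have depth at most $C\ell$, and listener trees have depth at most $(C+1)\ell$. An agent only reads agents owned by its own node or an adjacent one. It therefore reads within distance $5C\ell\le\eta K\ell\le\eta\log_2n$, which proves \pt{III}.

A path from a listener to an agent owned by a node of $\mc T$ crosses $K-1$ hubs of depth at least $\ell$. Since $(K-1)\ell\ge\frac12(1-\eta)\log_2n$, part \pt{IV} follows.
\end{proof}

By part \pt{II}, $q=2^D$ grows faster than every power of $n$.

\subsection{The Induced Objective}
The tables cancel out of the objective, which allows us to compute it exactly. Put $\alpha_0=\gamma^{2K+1}/8$, a constant independent of $n$.

\begin{proposition}\label{prop:objective}
Let $n$ be large, $m^{-1/2}\le\delta\le1/4$ and $\omega\le1/(2\delta m)$. For every instance:
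\begin{enumerate}
\item[\pt{I}] Assumptions~\ref{as:utility} and~\ref{as:policy} hold with $M_f=1$, $L_\lambda=0$, $M_\psi=3$ and $L_\theta=1/(1-\gamma)$. The curvature is at most $4/\delta$.
\item[\pt{II}] For all $\theta$ and all $\sigma\in[0,\delta/4]$,
\begin{equation}\label{eq:gradlower}
\|\nabla F_\sigma(\theta)\|^2\ge\tfrac14\alpha_0^2\rho^2\omega^2\sum_{i\le m}\mu_{w_i}'(\theta_i)^2 .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Messages advance one level per step, so the states of the decision agents at time $k$ reach the listeners at time $k+2K$. Fix a listener. Consider the event that at least one writer fires, at the relevant step, for every output sign of every non-leaf node of $\mc T$ and of every node of $\mc T'$ on the path to that listener. This event is independent of the messages. Its probability $p_*$ is the same for all listeners, and
\[
p_*\ge1-e^{-1}-ne^{-D}\ge\tfrac12 .
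\]
Outside this event, a zero propagates and the listener plays $0$. On the event, \eqref{eq:gate} shows that it plays a sign with conditional mean $\frac12\sin\big(\omega\sum_{i\le m}(s_i^k)^{(w_i)}\big)$.

The listeners play $0$ before time $2K$, and the term $k=0$ has mean zero by symmetry. For $k\ge1$, the counted signs are distributed as independent signs $X_i$ with means $\rho\mu_{w_i}(\theta_i)$. Writing $S=\sum_{i\le m}X_i$, we obtain
\[
F(\theta)=\alpha\,\E\sin(\omega S),\qquad
\alpha=\frac{\#\text{listeners}}{n}\cdot\frac{p_*\gamma^{2K+1}}{2(1-\gamma)}\in\Big[\alpha_0,\frac1{1-\gamma}\Big].
\]
The addition formula for the sine gives, for $i\le m$,
\begin{equation}\label{eq:partial}
\partial_iF(\theta)=\alpha\rho\,\mu'_{w_i}(\theta_i)\,\sin\omega\;\E\cos\big(\omega(S-X_i)\big).
\end{equation}

For \pt{I}, differentiating again gives $|\partial_i^2F|\le\alpha\omega/\delta$ and $|\partial_i\partial_jF|\le\alpha\omega^2$ for $i\ne j$. The Hessian therefore has operator norm at most $\alpha(\omega/\delta+m\omega^2)\le\alpha$. In \eqref{eq:policy}, the quantity $4\pi^i_{\theta_i}(a)$ is at least $1-\sqrt2/4$, and its first two derivatives are bounded by $\sqrt2$ and $\sqrt2/\delta$. Hence the score is bounded by $2.2$, and its derivative by $2.2/\delta+2.2^2\le4/\delta$. The claims about the utilities are immediate.

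For \pt{II}, we have $\E(S-X_i)^2\le m+\delta^2m^2\le2\delta^2m^2$. The expectation in \eqref{eq:partial} is thus at least $1-\omega^2\delta^2m^2\ge3/4$ for every $\theta$, and it does not depend on $\theta_i$. Also $\omega\le1/8$, so $\sin\omega\ge0.9\,\omega$. The utilities are linear, so $F_\sigma(\theta)=\E F(\theta+\sigma z)$. Averaging over $z_i$ multiplies $\mu'_{w_i}(\theta_i)$ by $e^{-\sigma^2/(2\delta^2)}\ge0.9$. Hence $|\partial_iF_\sigma(\theta)|\ge\frac12\alpha_0\rho\omega|\mu'_{w_i}(\theta_i)|$.
\end{proof}

Since $\mu_1'(t)^2+\mu_2'(t)^2=1$, no value of $\theta_i$ is good for both values of $w_i$.

\section{SAMPLE COMPLEXITY ANALYSIS}

\subsection{Lower Bound}
We first show that a sample, although it displays the whole network, reveals essentially no more about $w_i$ than one output of the root.

\begin{proposition}\label{prop:hiding}
Let all entries of the tables $G_v$ and $H_v$ be independent and uniform. Fix a learner that takes at most $N$ samples, and let $P_w$ be the law of its output when the hidden vector is $w$. If $w$ and $w'$ differ in one coordinate, then
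\[
\operatorname{TV}(P_w,P_{w'})\le\omega\sqrt N+\frac{2(nN)^2}{q}.
\]
\end{proposition}

\begin{proof}
A \emph{call} $(v,x)$ asks for the full output of a non-leaf node $v$ of $\mc T$ on the input $x$. A sample can be simulated by tossing the firing coins and making at most one call for each cell that fires, because all other transitions are known. We may thus regard the learner as making at most $nN$ adaptive calls, one after another. The root has $1/p$ cells, so the expected number of calls to the root is at most $N$, however the calls are answered. By storing answers, we may assume that no call to an inner node is repeated.

Define an \emph{ideal experiment}, in which the tables $H_v$ start empty and a call $(v,x)$ is handled as follows.
\begin{enumerate}
\item Each undefined entry needed to compute $\Sigma_v(x)$ receives a fresh uniform value. We call such an entry \emph{free}.
\item If $v$ is the root, return a sign with mean $\frac12\sin(\omega\Sigma_v(x))$.
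\item If $v$ is inner, return a fresh uniform pair $(\nu,y)\in\Z_q^2$. If $H_v(\nu)$ is undefined, set $H_v(\nu)=y-\Sigma_v(x)$ and call this entry \emph{forced}. Otherwise leave it unchanged and declare a \emph{collision}.
\end{enumerate}

In the real experiment, sample each table entry when it is first needed. A call to an inner node is new, so $\nu=G_v(x)$ is fresh and uniform. If $H_v(\nu)$ is undefined, then $y=\Sigma_v(x)+H_v(\nu)$ is fresh and uniform as well. The two experiments can therefore be coupled to agree until a collision. Each call defines at most one entry of any given table, so a collision occurs with probability at most $(nN)^2/q$. It remains to compare the ideal experiments for $w$ and $w'$.

Let the \emph{history} consist of the learner's randomness, the coins, the calls, the answers and the free entries. Fix a history, and let $i$ be the coordinate where $w$ and $w'$ differ. The history determines which entries are free and which are forced. Together with the hidden vector, it determines the value of every message whose table entry is defined.

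We claim that replacing $w$ by $w'$ changes each such value $\val_u(\cdot)$ by $0$ or $\pm2$ modulo $q$, and does not change it unless $i$ lies in the subtree of $u$. We use induction on the height of $u$. The claim is clear for leaves. If $H_u(\nu)$ is free, then $\val_u(\nu,y')$ does not depend on the hidden vector. If $H_u(\nu)$ was forced by a call $(u,x)$ with answer $(\nu,y)$, then
\[
\val_u(\nu,y')=y'-y+\Sigma_u(x).
\]
At most one child of $u$ has $i$ in its subtree, so the claim follows.

Given the same history, the two ideal experiments thus differ only in the answers of the root. The means of these answers lie in $[-\frac12,\frac12]$ and differ by at most $\omega$. For signs with means $\mu$ and $\mu'$, the Kullback--Leibler divergence is at most the $\chi^2$-divergence $(\mu-\mu')^2/(1-\mu'^2)$, which here is at most $\frac43\omega^2$. By the chain rule, the divergence between the complete histories is at most $\frac43\omega^2N$. Pinsker's inequality bounds their total variation distance by $\omega\sqrt N$. Adding the two collision probabilities proves the proposition.
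\end{proof}

Proposition~\ref{prop:objective} forces the learner to identify $w$, and Proposition~\ref{prop:hiding} limits how fast it can do so. Together they give our main result.

\begin{theorem}\label{thm:lower}
For all $\gamma\in(0,1)$, $\beta\ge0$, $\rho\in(0,1]$ and $\eta\in(0,1/5]$, there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\kappa\ge\eta\log_2n$, $\Lambda\in[16,\infty]$ and $\epsilon\in[n^{-2},c]$. There is a finite family of problems with $n$ agents and $\kappa$-hop policies, differing only in their kernels, such that:
\begin{enumerate}
\item[\pt{I}] The graph is a tree of maximum degree three, $|\mc S_i|,|\mc A_i|\le4$, and the utilities are linear. Assumptions~\ref{as:decay}--\ref{as:policy} hold with $(\beta,\rho)$, $M_f=1$, $L_\lambda=0$, $M_\psi=3$ and $L_\theta=1/(1-\gamma)$. The curvature is at most $\Lambda$.
\item[\pt{II}] For every learner that outputs $\widehat\theta$ after at most
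\begin{equation}\label{eq:budget}
N\le\frac c\epsilon\,\min\Big\{n^{1-\eta},\ \frac{\Lambda^2}{\epsilon}\Big\}
\end{equation}
samples, there is a problem in the family on which, with probability at least $1/4$,
\[
\|\nabla F_\sigma(\widehat\theta)\|^2>4\epsilon\quad\text{for all }\sigma\in[0,1/\Lambda].
\]
In particular, $\E\|\nabla F(\widehat\theta)\|^2>\epsilon$ on that problem.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $c_1=(\alpha_0\rho/36)^2$ and $c=c_1^2/2048$, and choose
\[
m=\Big\lfloor\min\Big\{n^{1-\eta},\frac{c_1\Lambda^2}{16\epsilon}\Big\}\Big\rfloor,\qquad
\delta=\max\Big\{\frac4\Lambda,\frac1{\sqrt m}\Big\},\qquad
\omega_0=\frac14\sqrt{\frac{\epsilon}{c_1m}} .
\]
Then $16\le m\le D^K$ and $\delta\le1/4$. For large $n$ we have $2\pi/q\le\omega_0$, so we can choose $\omega\in(2\pi/q)\Z$ in $[\omega_0,2\omega_0]$. Since $\delta^2m\epsilon=\max\{16m\epsilon/\Lambda^2,\epsilon\}\le c_1$, we have $\omega\le1/(2\delta m)$. Take the family of all instances. Part \pt{I} follows from Lemma~\ref{lem:graph} and Proposition~\ref{prop:objective}.

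For part \pt{II}, draw an instance uniformly at random. Because $m\ge\frac{c_1}{32}\min\{n^{1-\eta},\Lambda^2/\epsilon\}$, the budget \eqref{eq:budget} gives $N\le c_1m/(64\epsilon)$, and hence $\omega\sqrt N\le1/16$. Also $N\le n^3$, so $2(nN)^2/q\le1/16$ for large $n$.

Let $w$ and $w'$ differ only in coordinate $i$. Since $\mu_1'^2+\mu_2'^2=1$, Proposition~\ref{prop:hiding} gives
\[
\E_{w}\,\mu'_{w_i}(\widehat\theta_i)^2+\E_{w'}\,\mu'_{w'_i}(\widehat\theta_i)^2\ge1-\operatorname{TV}(P_w,P_{w'})\ge\tfrac78 .
\]
Averaging over $w$ and $i$ shows that $U=\frac1m\sum_{i\le m}\mu'_{w_i}(\widehat\theta_i)^2$ has mean at least $7/16$. Since $U\le1$, it follows that $\Pr(U\ge1/4)\ge1/4$, and the same bound holds for at least one fixed instance. Finally, $1/\Lambda\le\delta/4$, so \eqref{eq:gradlower} yields
\[
\|\nabla F_\sigma(\widehat\theta)\|^2\ge\tfrac14\alpha_0^2\rho^2\omega_0^2\,mU=\tfrac{81}4\,\epsilon U
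\]
for all $\sigma\in[0,1/\Lambda]$. This exceeds $4\epsilon$ when $U\ge1/4$.
\end{proof}

The error term $n\phi_0^{2\kappa}$ of \cite{ying} is below $1$ only if $\kappa>(\ln n)/(2\beta)$. With $\eta$ small, Theorem~\ref{thm:lower} covers all such $\kappa$.

\begin{remark}[Consequence for the guarantee of \cite{ying}]\label{rem:source}
Apart from logarithms, Theorems 1 and 2 of \cite{ying} depend on the network through $n\phi_0^{2\kappa}$ and $\sum_i|\mc N_i^\kappa|^2/n^2$. Take $\beta\ge3$, $\Lambda=\infty$, $\epsilon=c$ and $\kappa=\lfloor\frac14\log_2n\rfloor$. The first quantity is then $\mc O(1/n)$. The second is at most $9n^{-1/2}$, because $|\mc N_i^\kappa|\le3\cdot2^\kappa$.

Those theorems also assume an oracle for the truncated Q-functions, which are the local Q-functions with all arguments outside $\mc N_j^\kappa$ frozen at fixed values. Our family has such an oracle at the assumed cost. Freeze at one common global pair. The Q-function of an agent that is not a listener is zero. For a listener, the expected rewards up to time $K$ involve only known kernels. By Lemma~\ref{lem:graph}\pt{IV}, the later ones depend only on frozen arguments, and they are the same for all listeners. Only one number is therefore unknown, and $\widetilde{\mc O}(\epsilon_0^{-2})$ samples estimate it to accuracy $\epsilon_0$ with high probability.

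The stated guarantee thus promises a number of samples polylogarithmic in $n$, while every learner needs $n^{1-\eta}$. In fact, Algorithm 1 of \cite{ying} never updates a decision agent here, because no reward lies within $\kappa$ hops of it.
\end{remark}

\begin{remark}[The step that fails]
Lemma 2(I) of \cite{ying} bounds the effect on a local Q-function of the agents beyond $\kappa$ hops by $\mc O(\phi_0^\kappa)$. It is quoted from \cite{alfano}, where the policies are also assumed to decay, and it is false for $\kappa$-hop policies. On the path $0,1,\dots,\kappa+1$, let the next state of agent $\kappa$ equal $a_{\kappa+1}\in\{0,1\}$ with probability $\rho e^{-\beta}$ and equal $0$ otherwise. Let agent $\kappa+1$ act uniformly at random, and let agent $0$ play and earn $s_\kappa$. The initial action of agent $\kappa+1$ then changes the Q-function of agent $0$ by $\gamma\rho e^{-\beta}$, for every $\kappa\ge1$.
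\end{remark}

\subsection{Upper Bounds}
We now examine how tight Theorem~\ref{thm:lower} is. Assumption~\ref{as:decay} is not used in this subsection. Implied constants may depend on $\gamma$, $M_f$, $L_\lambda$, $M_\psi$, $L_\theta$ and $Z=\max_i|\mc S_i||\mc A_i|$, but not on $n$, $\kappa$, $\Lambda$ or the dimension of $\theta$. Sample counts are expectations, and Markov's inequality converts them to fixed budgets.

Let $V^\theta(r)$ be the discounted value of a reward $r$ on global state-action pairs, and let $\nabla V^\theta(r)$ be its gradient in $\theta$ with $r$ held fixed. The \emph{shadow reward} at measures $(\lambda_i)_i$ is $r(s,a)=\frac1n\sum_i\nabla f_i(\lambda_i)(s_i,a_i)$. If $r^\theta$ denotes the shadow reward at $(\lambda_i^\theta)_i$, the chain rule gives $\nabla F(\theta)=\nabla V^\theta(r^\theta)$. By Assumption~\ref{as:utility}, the utility varies by at most $2M_f/(1-\gamma)$, and the shadow rewards at two families of measures satisfy
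\begin{equation}\label{eq:shadow}
\|r-r'\|_\infty^2\le\frac{L_\lambda^2}n\sum_i\|\lambda_i-\lambda_i'\|^2 .
\end{equation}

A \emph{geometric time} $h$ has law $\Pr(h=k)=(1-\gamma)\gamma^k$. A \emph{rollout} runs the policy from $\xi$ up to such a time. The empirical law of $(s_i^h,a_i^h)$ over $B$ rollouts, divided by $1-\gamma$, estimates the local occupancy measure with mean squared error $\mc O(1/B)$. We write $\widetilde r$ for the shadow reward at these estimates $\widetilde\lambda_i$.

\begin{lemma}\label{lem:derivatives}
Suppose that $\|\psi_i\|\le M_\psi$ for all $i$, and let $\|r\|_\infty\le1$. \pt{I} Both $\|\nabla V^\theta(r)\|$ and $\|\nabla\lambda_i^\theta\|_F$ are at most $M_1=M_\psi(1-\gamma)^{-3/2}$. \pt{II} If the curvature is at most $\Lambda$, then $\|\nabla^2V^\theta(r)\|_F\le M_2=(3M_\psi^2+\Lambda)(1-\gamma)^{-2}$.
\end{lemma}

\begin{proof}
Condition on $h$, and order the pairs $u=(k,i)$ with $k\le h$ lexicographically. Let $Y_u$ be the score of agent $i$ at time $k$, placed in block $i$ of an otherwise zero vector, and let $\Psi=\sum_uY_u$. Differentiating the law of the trajectory gives
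\begin{equation}\label{eq:reinforce}
\nabla V^\theta(r)=\frac{\E[r(s^h,a^h)\Psi]}{1-\gamma},\qquad
\nabla^2V^\theta(r)=\frac{\E[r(s^h,a^h)(\Psi\Psi^\top+\nabla\Psi)]}{1-\gamma}.
\end{equation}
The agents act independently given the state. Hence both $Y_u$ and $Y_uY_u^\top+\nabla Y_u$ have mean zero given everything that precedes the action $u$.

For a unit vector $e$, orthogonality gives $\E[\langle e,\Psi\rangle^2|h]\le(h+1)M_\psi^2$. Therefore
\begin{equation}\label{eq:bessel}
\big\|\E[r(s^h,a^h)\Psi\,|\,h]\big\|\le M_\psi\sqrt{h+1}.
\end{equation}
This holds for arbitrary kernels, including time-varying ones. Since $\E(h+1)=1/(1-\gamma)$, the first bound in \pt{I} follows. If $r$ assigns independent random signs to the pairs $(s_i,a_i)$, then $\E_r\|\nabla V^\theta(r)\|^2=\|\nabla\lambda_i^\theta\|_F^2$. This gives the second bound.

For \pt{II}, let $A$ be a symmetric matrix with blocks $A_{ij}$ and $\|A\|_F=1$. Then
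\[
\langle A,\Psi\Psi^\top+\nabla\Psi\rangle
=2\sum_u\Big\langle A\sum_{u'<u}Y_{u'},Y_u\Big\rangle+\sum_u\langle A,Y_uY_u^\top+\nabla Y_u\rangle .
\]
Both terms are sums of martingale differences. Given $h$, their second moments are at most
\[
4M_\psi^4(h+1)^2\sum_{i,j}\|A_{ij}\|_F^2
\qquad\text{and}\qquad
(h+1)(M_\psi^2+\Lambda)^2\sum_i\|A_{ii}\|_F^2,
\]
respectively. The conditional mean absolute value of their sum is thus at most $(h+1)(3M_\psi^2+\Lambda)$. Substituting in \eqref{eq:reinforce} and maximizing over $A$ proves \pt{II}.
\end{proof}

Part \pt{I} of the next theorem is the standard analysis of REINFORCE \cite{williams}, included for comparison. Part \pt{II} shows that the long-range tail in Section~\ref{sec:construction} is indispensable.

\begin{theorem}\label{thm:range}
Let Assumptions~\ref{as:utility} and~\ref{as:policy} hold, and let $\epsilon\in(0,1)$. A learner can achieve $\E\|\nabla F(\widehat\theta)\|^2\le\epsilon$ using
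\begin{enumerate}
\item[\pt{I}] $\mc O(n\epsilon^{-2})$ samples, for arbitrary kernels;
\item[\pt{II}] $\mc O(\epsilon^{-2})$ samples, if the graph has maximum degree $\Delta$ and each $\mathbb P_i$ depends only on the agents within a known distance $R$. Here the constant also depends on $\Delta$ and $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Smoothness gives, for every vector $g$,
\[
F(\theta+g/L_\theta)-F(\theta)\ge\frac{\|\nabla F(\theta)\|^2-\|g-\nabla F(\theta)\|^2}{2L_\theta}.
\]
It therefore suffices to take $\mc O(1/\epsilon)$ such steps, with gradient estimates of mean squared error at most $\epsilon/2$, and to output a random iterate. By \eqref{eq:shadow} and Lemma~\ref{lem:derivatives}, $\mc O(1/\epsilon)$ rollouts give $\E\|\nabla V^\theta(\widetilde r)-\nabla F(\theta)\|^2\le\epsilon/4$. It remains to estimate $\nabla V^\theta(\widetilde r)$ without bias and with variance at most $\epsilon/4$.

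For \pt{I}, we have $\E\|\Psi\|^2\le nM_\psi^2/(1-\gamma)$. We average the estimator in \eqref{eq:reinforce} over $\mc O(n/\epsilon)$ fresh rollouts.

For \pt{II}, color the agents with $\chi=\mc O(1)$ colors so that agents within distance $2R$ have different colors. Fix a surjection from $\{1,\dots,Z\}$ onto each $\mc S_i\times\mc A_i$. Query the $Z^\chi$ global pairs obtained by assigning one index to each color. These queries supply a draw from $\mathbb P_i$ for every agent $i$ and every configuration of $\mc N_i^R$, and the draws of different agents are independent. They define a random map $\Phi$ with $\Phi(s,a)\sim\mathbb P(\cdot|s,a)$ for every $(s,a)$.

Draw a geometric time $h$ and $h$ independent maps of this kind. In the system whose $k$th transition is the $k$th map, compute $\E[\widetilde r(s^h,a^h)\Psi]/(1-\gamma)$ exactly, averaging over the initial state and all actions. This takes no further samples and is unbiased for $\nabla V^\theta(\widetilde r)$. By \eqref{eq:bessel}, its norm is $\mc O(\sqrt{h+1})$, so $\mc O(1/\epsilon)$ repetitions suffice.
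\end{proof}

The estimator in part \pt{II} is statistically efficient, but we make no claim about its running time.

We turn to the term $\Lambda^2/\epsilon$ in \eqref{eq:budget}. The variance of REINFORCE still grows with $n$ when the curvature is bounded. Algorithm~\ref{alg} avoids paying for this variance. It starts with a reserve $\sigma^2$ of Gaussian parameter noise, makes each update Gaussian up to one common sign, and deducts the variance of the update from the reserve. Each agent uses only its own observations, shared random times, and one broadcast bit per iteration.

\begin{algorithm}[tb]
\caption{Policy Gradient With Shadow Reward and a Noise Reserve}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0$, $\sigma$, $T$, $B$. Put $\tau=\sigma/\sqrt T$ and $\sigma_t^2=\sigma^2-t\tau^2$.
\FOR{$t=0,\dots,T-1$}
\STATE If $B$ divides $t$, recompute all $\widetilde\lambda_i$ from $B$ rollouts, each with a fresh parameter $x^t+\sigma_tz$.
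\STATE Draw a fresh $\theta=x^t+\sigma_tz$ and independent geometric times $h,h'$. Run $\pi_\theta$ up to time $h+h'$.
\STATE Each agent $i$ draws a second, unused action $a_i'$ from its policy at $s^h$ and sets $v_i=\psi_i(a_i^h|s^h)-\psi_i(a_i'|s^h)$. It draws $\zeta_i$ from the law whose density relative to the standard Gaussian is
\[
1+\frac{\|v_i\|}{2M_\psi}\operatorname{sign}\langle\zeta_i,v_i\rangle .
\]
\STATE A uniformly random agent $j$ broadcasts a random sign $b$ with mean $\nabla f_j(\widetilde\lambda_j)(s_j^{h+h'},a_j^{h+h'})/M_f$.
\STATE Each agent $i$ sets $x_i^{t+1}=x_i^t+\tau b\,\zeta_i$.
\ENDFOR
\STATE \textbf{Output:} $(\widehat x,\widehat\sigma)=(x^t,\sigma_t)$ for a uniformly random $t\in\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:curv}
Let Assumptions~\ref{as:utility} and~\ref{as:policy} hold, and let the curvature be at most $\Lambda\in[1,\infty)$. Let $\epsilon\in(0,1)$ and $\sigma\in(0,1/\Lambda]$. Take $B=\lceil1/\epsilon\rceil$ and $T=\lceil C_0(\sigma\epsilon)^{-2}\rceil$, where $C_0$ is a sufficiently large constant. Then Algorithm~\ref{alg} uses $\mc O(\sigma^{-2}\epsilon^{-2})$ samples, and
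\[
\E\|\nabla F_{\widehat\sigma}(\widehat x)\|^2=\mc O(\epsilon),\qquad
\E\|\nabla F(\widehat x+\widehat\sigma z)\|^2=\mc O(\epsilon+\sigma^2\Lambda^2).
\]
\end{theorem}

\begin{proof}
The algorithm uses at most $2T+B$ trajectories of expected length $\mc O(1)$, which gives the sample count. Let $\E_t$ denote expectation given everything up to the end of line 3 in iteration $t$. Write $\lambda_i^t=\lambda_i^{x^t,\sigma_t}$, let $r^t$ be the shadow reward at these measures, and put
\[
V^t(r)=\E_zV^{x^t+\sigma_tz}(r),\qquad g^t(r)=\E_z\nabla V^{x^t+\sigma_tz}(r).
\]
Then $g^t:=g^t(r^t)$ equals $\nabla F_{\sigma_t}(x^t)$. Let $e^t=g^t(\widetilde r-r^t)$, and let $\bar g$ and $\bar e$ be the averages of $\E\|g^t\|^2$ and $\E\|e^t\|^2$ over $t<T$. For $C_0\ge1$, the parameters satisfy
\begin{equation}\label{eq:parameters}
1/(\tau T)\le\epsilon,\qquad\tau\Lambda\le\epsilon,\qquad B\tau\le2/\sqrt{C_0}.
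\end{equation}

First, we identify the law of the update. Given $\theta$ and $s^h$, the vectors $v_i$ are independent and symmetric. The perturbation of the density in line 5 is odd in $v_i$, so $\zeta=(\zeta_i)_i$ is exactly standard Gaussian under $\E_t$. Moreover, $\E[\zeta_i|v_i]=v_i/(\sqrt{2\pi}M_\psi)$, and the score of $a_i'$ has mean zero. The policy gradient theorem reads $\nabla V^\theta(r)=(1-\gamma)^{-2}\E[\psi(a^h|s^h)\,r(s^{h+h'},a^{h+h'})]$, where $\psi=(\psi_i)_i$. Consequently,
\begin{equation}\label{eq:drift}
d^t:=\E_t[b\zeta]=c_*(g^t+e^t),\qquad c_*=\frac{(1-\gamma)^2}{\sqrt{2\pi}M_\psi M_f}.
\end{equation}
Although $b$ depends on $\zeta$, every function $\varphi\ge0$ satisfies
\begin{equation}\label{eq:sign}
\E_t\varphi(b\zeta)\le\E_t[\varphi(\zeta)+\varphi(-\zeta)]=2\,\E\varphi(z).
\end{equation}

Next, we analyze one step for a fixed reward $r$. Define
\[
W(y)=\E_zV^{x^t+\tau y+\sigma_{t+1}z}(r)-V^t(r)-\tau\langle g^t(r),y\rangle .
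\]
Since $\tau^2+\sigma_{t+1}^2=\sigma_t^2$, both $W$ and $\nabla W$ have Gaussian mean zero. Two applications of the Poincar\'e inequality and Lemma~\ref{lem:derivatives} give $\E W(z)^2\le\E\|\nabla^2W(z)\|_F^2\le\tau^4M_2^2\|r\|_\infty^2$. By \eqref{eq:sign} with $\varphi=|W|$,
\begin{equation}\label{eq:step}
\big|\E_tV^{t+1}(r)-V^t(r)-\tau\langle g^t(r),d^t\rangle\big|\le2\tau^2M_2\|r\|_\infty .
\end{equation}
The occupancy measures satisfy
\begin{equation}\label{eq:move}
\E_t\|\lambda_i^{t+1}-\lambda_i^t\|^2\le2\tau^2M_1^2,\qquad
\|\E_t\lambda_i^{t+1}-\lambda_i^t\|\le\tau M_1\|d^t\|+2\tau^2M_2 .
\end{equation}
The first bound follows from \eqref{eq:sign} and the Poincar\'e inequality for $y\mapsto\lambda_i^{x^t+\tau y,\sigma_{t+1}}$, whose Gaussian mean is $\lambda_i^t$. The second is \eqref{eq:step} applied to unit vectors $r$ indexed by $(s_i,a_i)$.

Then, we bound the error of the shadow reward. Let $t_0\le t$ be the last iteration at which the estimates were recomputed. Split $\lambda_i^t-\lambda_i^{t_0}$ into its martingale part and its predictable part. By \eqref{eq:move},
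\[
\E\|\widetilde\lambda_i-\lambda_i^t\|^2
=\mc O\Big(\frac1B+B\tau^2+B^2\tau^4\Lambda^2+B\tau^2\sum_{k=t_0}^{t-1}\E\|d^k\|^2\Big),
\]
with a constant independent of $C_0$. We have $\|e^t\|\le M_1\|\widetilde r-r^t\|_\infty$. Averaging over $t$ and using \eqref{eq:shadow}, \eqref{eq:parameters} and \eqref{eq:drift}, we obtain $\bar e\le\mc O(\epsilon)+\mc O(1/C_0)(\bar g+\bar e)$. For large $C_0$, this gives
\begin{equation}\label{eq:error}
\bar e\le\mc O(\epsilon)+\bar g/2 .
\end{equation}

Finally, expand each $f_i$ at $\lambda_i^t$. By Assumption~\ref{as:utility}, the remainder is at most $\frac12L_\lambda\sqrt Z\,\|\lambda_i^{t+1}-\lambda_i^t\|^2$ in absolute value. The linear terms average to $V^{t+1}(r^t)-V^t(r^t)$. By \eqref{eq:drift}, \eqref{eq:step} and \eqref{eq:move},
\begin{align*}
\E_tF_{\sigma_{t+1}}(x^{t+1})-F_{\sigma_t}(x^t)
&\ge c_*\tau\langle g^t,g^t+e^t\rangle-\mc O(\tau^2\Lambda)\\
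&\ge\tfrac12c_*\tau\big(\|g^t\|^2-\|e^t\|^2\big)-\mc O(\tau^2\Lambda).
\end{align*}
The utility has bounded range, so summing over $t$ gives $\bar g-\bar e\le\mc O(1/(\tau T)+\tau\Lambda)=\mc O(\epsilon)$. Together with \eqref{eq:error}, this proves $\bar g=\mc O(\epsilon)$, which is the first claim.

For the second claim, let $\theta=x^t+\sigma_tz$ and write
\[
\nabla F(\theta)-g^t=\nabla V^\theta(r^\theta-r^t)+\big[\nabla V^\theta(r^t)-g^t(r^t)\big].
\]
By \eqref{eq:shadow}, Lemma~\ref{lem:derivatives} and the Poincar\'e inequality, the two terms have $L^2$ norms at most $L_\lambda M_1^2\sigma$ and $M_fM_2\sigma$. Both are $\mc O(\sigma\Lambda)$.
\end{proof}

\begin{remark}[Tightness]
Let $\Lambda\in[16,\infty)$, let $\epsilon$ be small, and consider the worst case over $n$. Suppose that the learner may return a randomized policy with noise $\widehat\sigma\le1/\Lambda$, judged by $\|\nabla F_{\widehat\sigma}\|^2$. Then Theorem~\ref{thm:curv} with $\sigma=1/\Lambda$ matches Theorem~\ref{thm:lower}, and the sample complexity is $\Theta(\Lambda^2\epsilon^{-2})$, with or without Assumption~\ref{as:decay}.

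For $\|\nabla F\|^2$ itself, take $\sigma=\sqrt\epsilon/\Lambda$. In the range of Theorem~\ref{thm:lower}, the sample complexity lies between
\[
\Omega\Big(\frac1\epsilon\min\Big\{n^{1-\eta},\frac{\Lambda^2}\epsilon\Big\}\Big)
\qquad\text{and}\qquad
\mc O\Big(\frac1{\epsilon^2}\min\Big\{n,\frac{\Lambda^2}\epsilon\Big\}\Big).
\]
We have not closed the remaining factor $1/\epsilon$.
\end{remark}

\begin{remark}[Scope]
Theorem~\ref{thm:lower} is a worst-case statement over the policy classes admitted in \cite{ying}. It uses fixed relay policies and, for the bound $n^{1-\eta}/\epsilon$, a parameterization whose curvature grows with $n$. Theorem~\ref{thm:curv} shows that growing curvature is unavoidable in any such example at fixed accuracy. In particular, for tabular softmax policies, $\mc O(\epsilon^{-3})$ samples suffice on every network.
\end{remark}

\section{CONCLUSIONS}
We have shown that exponential spatial decay of the dynamics does not make it possible to learn a stationary $\kappa$-hop policy at a cost independent of the team size. Under the assumptions of \cite{ying}, the worst-case number of samples is nearly linear in $n$, as it is with no decay at all. Independence of $n$ is restored by strictly finite-range interactions or by a curvature bound on the policies. Under the curvature bound, the exponent $2$ of $1/\epsilon$ cannot be lowered, and it is attained when a small parameter noise is allowed. The exact exponent without this noise lies between $2$ and $3$ and remains open.

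\end{document}
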